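# The Cost of Synchronization in Two-Way Compressed Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client that has been offline holds an outdated model, and one compressed download may not repair it. Wang, Lin and Chen (2022) identified this as the obstacle to two-way compression under partial participation. We determine its cost in smooth nonconvex stochastic optimization. To each participation schedule we attach an integer, its *synchronization number*. For identically distributed data, in high dimension and unless the gradient noise is very small, this number decides up to a squared logarithm whether an $\epsilon$-stationary point can be found. The lower bound holds for every protocol, and one online method matches it on all schedules. When $n$ of $m$ clients are sampled uniformly and messages carry $R=O(1)$ bits per coordinate, a gradient step that needs $M\le m$ client reports costs
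$$\tilde\Theta\Big(\frac Mn+\frac1R\Big(1+\frac mn\,2^{-\sqrt{2R\log_2(m/M)}}\Big)\Big)$$
rounds over a sufficiently long run. We also attain this bound for arbitrarily heterogeneous data.

## 1 Introduction

In each round of federated learning, a few clients download the model and upload an update. FedCAMS (Wang et al., 2022) compresses the uploads with error feedback. Its downloads remain exact, so it saves at most half of the traffic. Its authors leave two-way compression under partial participation open, because clients that skip rounds fall out of step with the server.

This difficulty could be a defect of error feedback that a better code or optimizer would remove. We show that it is a limit on information, and we measure it. The cost depends on when each client returns, and sampling rules with the same participation frequency can differ by a factor close to $m/n$. Our contributions are as follows.

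- We define the synchronization number of an arbitrary schedule. We give an online method, FedSync, that compresses both directions and succeeds on identically distributed data whenever this number is of order $L\Delta/\epsilon^2$. Here $L$ is the smoothness constant and $\Delta$ is the initial gap.
- We prove that no protocol succeeds if the number is smaller by a factor of order $\log^2(L\Delta/\epsilon^2)$. The bound allows arbitrary codes, optimizers and client memory, an unlimited uplink, and advance knowledge of the schedule. It holds even when all clients have the same loss.
- We evaluate the number for three sampling rules. Under uniform sampling at any fixed precision, each step costs $m^{1-o(1)}$ participations, and we match the bound without any heterogeneity assumption. For identically distributed data, keeping each cohort for logarithmically many rounds removes the dependence on $m$.

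**Notation:** $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote small and large positive absolute constants, which may change between occurrences. We set $0/\|0\|=0$.

## 2 Related Work

**Two-Way Compression:** EF21-P (Gruntkowska et al., 2023) and Rand-MCM (Philippenko & Dieuleveut, 2021) compress the difference between the model and a stored copy, as we do. Li & Li (2022) analyze error feedback with partial participation and with two-way compression. More recent methods include those of Condat et al. (2026) and Begunov & Tyurin (2026). Returning clients have been handled by sending missed updates (Philippenko & Dieuleveut, 2020), by lattice codes whose precision grows with $m$ (Zakerinia et al., 2022), by advance downloads (Dorfman et al., 2023), and by sticky sampling (He et al., 2023).

**Lower Bounds:** Gruntkowska et al. (2024) bound the downlink cost for heterogeneous workers. The closest result is due to Tyurin (2025b), who treats identical workers. It concerns zero-respecting algorithms, random sparsifiers and workers that are always connected. Tyurin (2025a) allows arbitrary computation dynamics with free communication. We know of no published lower bound that covers arbitrary codes and clients who miss messages.

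**Techniques We Build On:** FedSync waits for a batch, like Rennala SGD (Tyurin & Richtárik, 2023), and rejects gradients taken far from the model, like Picky SGD (Cohen et al., 2021). Its uplink uses multilevel debiasing (Rhee & Glynn, 2015; Zukerman et al., 2025), and its heterogeneous variant uses SVRG anchors (Johnson & Zhang, 2013).

Our lower bound draws on hidden chains (Carmon et al., 2020), Bernoulli oracles (Arjevani et al., 2023), and the volume counting of data-rate theorems (Tatikonda & Mitter, 2004). It also uses unpredictable paths (Benjamini et al., 1998; Häggström & Mossel, 1998), which Bubeck & Mikulincer (2020) applied to stationary points. The new ingredient is a loss that forces an individual client to locate such a path before it can contribute.

## 3 Proposed Method

We minimize $f(x)=\frac1m\sum_{i=1}^mF_i(x)$ over $\mathbb R^d$, starting from a common point $x_1$. The goal is a point $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$. Client $i$ accesses $F_i$ only through stochastic gradients of variance at most $\sigma^2$.

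### 3.1 Protocols and the Synchronization Number

A *schedule* is a sequence $\mathcal S=(\mathcal S_1,\dots,\mathcal S_T)$ of subsets of $[m]$. In round $t$, the server sends a $b$-bit string to each $i\in\mathcal S_t$, possibly a different one to each. The client makes $K$ adaptive gradient queries and replies with $b$ bits. Other clients receive nothing. After round $T$, the server outputs $\hat x$. Memory, computation and shared randomness are unlimited.

A protocol has *rate* $R$ if $b\le Rd+C_0\log_2d$, where the absolute constant $C_0$ leaves room for a header. Throughout,
$$q=2^{-R},\qquad H=\frac{L\Delta}{\epsilon^2}\ge2,\qquad M=1+\Big\lfloor\frac{\sigma^2}{K\epsilon^2}\Big\rfloor,\qquad \ell=\lceil\log_2H\rceil .$$
On identically distributed data, uncompressed minibatch SGD needs $O(H)$ steps with $O(M)$ client reports each.

A *participation* is a pair $(i,t)$ with $i\in\mathcal S_t$. Let $\#_i(t',t]$ count the participations of client $i$ in rounds $t'+1,\dots,t$. Given rounds $0=t_0<t_1<\dots<t_N\le T$, the *lag* of $(i,t)$ is
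$$\rho_i(t)=\sum_{j\ge1:\ t_j<t}q^{\#_i(t_j,t]}.$$
This is the client's error bound if the model moves one unit after each round $t_j$ and each download multiplies the error by $q$.

**Definition 3.1.** The rounds $t_1,\dots,t_N$ form a *plan* if every interval $(t_{j-1},t_j]$ contains at least $M$ participations of lag at most $1$. The *synchronization number* $\mathsf{Sync}(\mathcal S)$ is the largest length $N$ of a plan.

One greedy pass over the schedule computes this number (Lemma C.3).

### 3.2 FedSync

We use any map $\mathcal C$ with $\|\mathcal C(x)-x\|\le q$ for $\|x\|\le1$. This includes every $q$-contractive compressor in the sense of Wang et al. (2022). Write $\mathcal C_a(x)=a\,\mathcal C(x/a)$ and $\mathcal C_0=0$. Let $\eta$ be the step length and put $\zeta=L\eta$.

**Uplink Encoding:** To encode $g$, let $a$ be the least number $2^k\zeta$, $k\in\{0,1,\dots\}$, with $a\ge\|g\|$. Define
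$$e_0=g,\qquad c_j=\mathcal C_{aq^j}(e_j),\qquad e_{j+1}=e_j-c_j. \tag{1}$$
Given $h\ge1$, draw a fresh shared index $I\ge0$ with $\mathbb P(I=j)=(1-q^h)q^{hj}$. In $h$ messages the client sends the terms of
$$\mathcal U_h(g)=\frac{c_{hI}+\dots+c_{hI+h-1}}{(1-q^h)\,q^{hI}} .$$

**Algorithm 1 (FedSync).** The inputs are $\eta,N,B$. Set $h=\lceil1/R\rceil$, $x=w_i=x_1$ and $\rho_i=0$. The server keeps a copy of each $w_i$. Each client divides its participations into consecutive blocks of $2h-1$. In round $t$:

1. Each $i\in\mathcal S_t$ downloads: $w_i\gets w_i+\mathcal C_{\eta\rho_i}(x-w_i)$ and $\rho_i\gets q\rho_i$.
2. In each of the first $h$ participations of a block, the client draws $K$ stochastic gradients at $w_i$. In the last $h$, it uploads $\mathcal U_h$ of the average of these $hK$ gradients.
3. When a block ends, the server accepts its report if $\rho_i\le4$.
4. If at least $B$ reports have been accepted since the last step, the server takes their mean $g$. It sets $x\gets x-\eta g/\|g\|$ and adds $1$ to every $\rho_i$.

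After $N$ steps, the output is uniform on the points $x_1,\dots,x_N$ from which the steps were taken.

### 3.3 Anchored FedSync for Heterogeneous Data

**Algorithm 2.** Downloads, model steps, stopping and output are as in Algorithm 1. Each epoch has two phases.

1. *Anchor.* The model is frozen at $\bar x$. Each client spends $k_0$ participations downloading and then $k_1$ participations averaging stochastic gradients. It then uploads the first $k_0$ terms of expansion (1) of this average. Call their sum $h_i$. When all clients have finished, set $\bar h=\frac1m\sum_ih_i$ and reset every $\rho_i$ to $1$.
2. *Sprint.* Run $W$ stages of $\tau$ rounds. A participant with $\rho_i\le3$ after its download sends $\mathcal U_1(g_i-h_i)$, where $g_i$ averages $K$ stochastic gradients at $w_i$. After each stage, the server picks $B$ clients uniformly from those that reported in this stage and were not picked earlier in the epoch. It takes a step with $g$ equal to $\bar h$ plus the mean of their last reports. If fewer than $B$ are available, the epoch ends.

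In *anchor-only mode*, the sprint is replaced by one step with $g=\bar h$.

With a suitable $\mathcal C$, both algorithms have rate $R$ (Lemma C.1).

## 4 Convergence Analysis

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

**Assumption 4.2 (Bounded Variance).** A query by client $i$ at $x$ uses a fresh independent seed. It returns a vector with mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

We say that the data are *identical* if $F_1=\dots=F_m$.

### 4.1 Arbitrary Participation

**Theorem 4.3.** Let Assumptions 4.1–4.2 hold with identical data. Choose $\eta=c\epsilon/L$, $N=\lceil\Delta/(L\eta^2)\rceil$ and $B=\lceil C(1+M/h)\rceil$. On every schedule with
$$\mathsf{Sync}(\mathcal S)\ge CH,$$
Algorithm 1 completes its $N$ steps and $\mathbb E\|\nabla f(\hat x)\|\le\epsilon/10$.

**Theorem 4.4.** Suppose $M\ge C(1+\ell/R)$ and $d\ge d_0$, where $d_0$ is a polynomial in $H,K,M$ and $\log(2mT)$. There is a distribution over instances with identical data, satisfying Assumptions 4.1–4.2, with the following property. On every $T$-round schedule with
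$$\mathsf{Sync}(\mathcal S)+1\le cH/\ell^2,$$
every protocol of rate $R$ has $\mathbb P(\|\nabla f(\hat x)\|\le\epsilon)\le1/10$. This remains true if the protocol knows the schedule in advance and has an unlimited uplink.

**Remark 4.5.** FedSync never looks at future rounds. Up to the factor $\ell^2$, it therefore competes on each schedule with the best protocol designed for that schedule. For fixed $K,R,L,\Delta$ and $\sigma>0$, the condition on $M$ holds for all small $\epsilon$. Some such condition is needed, since a client with nearly exact gradients can optimize without downloading anything.

### 4.2 Sampled Participation

Now $|\mathcal S_t|=n$ and $R\le\bar R$ for an arbitrary fixed $\bar R$. Constants may depend on $\bar R$. *Uniform sampling* means that the $\mathcal S_t$ are independent uniform $n$-subsets, as in FedCAMS. Put $G_0^2=\frac1m\sum_i\|\nabla F_i(x_1)\|^2$ and
$$s=\sqrt{2R\max\{0,\log_2(m/M)\}},\qquad \Lambda=\log_2(m+H+M+G_0/\epsilon).$$

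**Theorem 4.6.** Let Assumptions 4.1–4.2 hold with arbitrary $F_i$, and let $H\ge2^s$. Under uniform sampling, Algorithm 2 with the parameters of Appendix B.1 achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon/10$. Its expected number of rounds is
$$O\Big(H\Big[\frac Mn+\frac\Lambda R\Big(1+\frac mn2^{-s}\Big)\Big]\Big).$$

Let $T^*$ be the least number of rounds in which some rate-$R$ protocol succeeds with probability at least $1/2$ on every instance with identical data.

**Corollary 4.7.** Suppose $M\ge C\ell/R$, $H\ge C\ell^22^s$, and $d$ is sufficiently large. Up to factors polylogarithmic in $m,H,M$:

| Sampling rule | $T^*/H$ |
|---|---|
| Round robin, with $n$ dividing $m$ | $\frac Mn+\frac{m}{nR}$ |
| Uniform | $\frac Mn+\frac1R\big(1+\frac mn2^{-s}\big)$ |
| Sticky: each cohort is kept for $2\lceil C\ell/R\rceil$ rounds | $\frac Mn+\frac1R$ |

The uniform row also holds for arbitrarily heterogeneous data, up to a further factor $\log(2+G_0/\epsilon)$.

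**Remark 4.8.** The term $HM/n$ corresponds to the linear speedup $\epsilon^2=O(1/\sqrt{TKn})$. Theorem 4.6 attains it with two-way biased compression once $M\ge m\Lambda/R$. This answers the question of Wang et al. (2022) without their bounded-gradient or compression-dissimilarity assumptions.

When $M\ll m$ and $R$ is fixed, Corollary 4.7 shows that every protocol needs $(m/M)^{1-o(1)}$ times more rounds than $HM/n$, up to logarithms. The factor $2^{-s}$ comes from rare clients that return at geometrically shrinking intervals.

## 5 Conclusions and Future Work

The synchronization number determines, up to logarithms, the cost of a compressed downlink on every schedule. In large populations, avoiding that cost requires a different sampling rule or a precision that grows with the problem.

We have not closed the $\ell^2$ gap or characterized the regime $M\ll\ell/R$. For heterogeneous data, our matching upper bound covers uniform sampling only. The lower bound applies to AMSGrad-type servers, but our algorithms use normalized steps and store one model copy per client. Finally, the compressor that attains $q=2^{-R}$ at rate $R$ is not computationally efficient.

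## A Proofs for Section 4.1

### A.1 Proof of Theorem 4.3

By induction, $\|x-w_i\|\le\eta\rho_i$, and $\rho_i$ is the lag with respect to the rounds in which steps were taken.

We first record a property of lags. Take two participations of one client, at most $2h-2$ participations apart, with $k$ steps between them. Let $\rho'$ be the earlier lag and $\rho$ the later one. Since $q^{2h-2}\ge1/4$,
$$\rho'+k\le4\rho. \tag{2}$$

**Counting the steps.** Take a longest plan, and consider a participation of lag at most $1$ in its interval $j\ge6$. The client has completed a block by then, since otherwise its lag would be at least $(j-1)/4$. Assign the participation to the client's latest block end. By (2), this block end has lag at most $4$ and lies at most four intervals earlier.

Each block end is assigned fewer than $2h$ participations, from at most five intervals. Hence any $k+5$ consecutive intervals contain at least $\max\{kM/(2h),k/5\}$ block ends of lag at most $4$. This is at least $B$ for a suitable constant $k$.

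Keep every $(k+5)$-th round of the plan. Deleting steps can only decrease lags. Lemma C.3, applied to block ends, shows that Algorithm 1 can take $\lfloor\mathsf{Sync}(\mathcal S)/(k+5)\rfloor\ge N$ steps.

**Bounding the error.** Acceptance depends only on the schedule. Condition on the reports used in steps $1,\dots,j-1$. They determine $x_1,\dots,x_j$ and every local copy formed before step $j$. The reports for step $j$ are then independent.

By (2), their gradients were drawn within $16\eta$ of $x_j$. Since $q^h\le1/2$, Lemma C.1 shows that each report has mean within $16\zeta$ of $\nabla f(x_j)$ and second moment at most
$$C\big(\|\nabla f(x_j)\|^2+\zeta^2+\sigma^2/(hK)\big).$$
The choice of $B$ gives $\mathbb E\|g_j-\nabla f(x_j)\|\le\frac14\mathbb E\|\nabla f(x_j)\|+18\zeta$. Lemma C.2 yields $\mathbb E\|\nabla f(\hat x)\|\le75\zeta\le\epsilon/10$. ∎

### A.2 Proof of Theorem 4.4

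We hide keys $u_1,\dots,u_N$ and a path $y_0,\dots,y_N$. Knowing $u_1,\dots,u_j$ gives access to $y_j$, while finding $u_{j+1}$ takes many queries near $y_j$. We show that only clients of small lag can make these queries. A successful run then yields a long plan.

**The path.** Let $N=\lfloor c_1H\rfloor\le2^\ell$ and $\beta=C_1/(KM)\le1/2$, with constants fixed below. Put
$$Q=mTK+1,\qquad D=\lceil8\beta^{-2}\ln(100QN)\rceil,\qquad d'=d-ND-1 .$$
Independently draw keys $u_j$ uniformly from $\{\pm D^{-1/2}\}^D$ and vectors $\xi_{k,a}$ uniformly from the unit ball of $\mathbb R^{d'}$. Define
$$v_j=\Big(\frac12,\ \xi_{0,j}+\frac1\ell\sum_{k=1}^{\ell}\xi_{k,\lceil j/2^k\rceil}\Big),\qquad y_j=v_1+\dots+v_j,\qquad y_0=0 .$$
Then $\|v_j\|\le3$, and distinct $y_j$ are at least $1/2$ apart.

Let $\mathcal F_j$ be generated by the $\xi$'s that occur in $v_1,\dots,v_j$. For $\tau\ge1$ and any $\mathcal F_j$-measurable point $y$,
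$$\mathbb P\big(\|y_{j+\tau}-y\|<\tfrac14\mid\mathcal F_j\big)\le\min\{1/4,\ \ell/\tau\}^{d'}. \tag{3}$$
Indeed, $\{j+1,\dots,j+\tau\}$ contains a dyadic block $\{(a-1)2^k+1,\dots,a2^k\}$ with $2^k>\tau/4$. The vector $\xi_{k,a}$ is independent of $\mathcal F_j$ and has coefficient at least $2^k/\ell$ in $y_{j+\tau}$. Conditioning on all other $\xi$'s and comparing volumes gives the bound $(\ell/\tau)^{d'}$. Using $\xi_{0,j+\tau}$ instead gives $4^{-d'}$.

**The loss.** Fix smooth nonincreasing functions $\chi,\phi,\psi:[0,\infty)\to[0,1]$, each equal to $1$ near $0$, such that:

- $\chi=1$ on $[0,1/8]$ and $\chi=0$ on $[1/4,\infty)$;
- $\phi'\le-1$ on $[1/8,1/4]$ and $\phi=0$ on $[1/2,\infty)$;
- $\psi'\le-1/4$ on $[1/8,2]$, $\psi=0$ on $[3,\infty)$, and $|\psi'|\le1$.

Write $x=(z_1,\dots,z_N,y)$ with $z_j\in\mathbb R^D$ and $y\in\mathbb R^{d'+1}$. Let
$$r_j=\|z_j-u_j\|,\quad\bar r_j=\sqrt{1+\|z_j\|^2},\quad\nu=\sum_j\chi'(r_j)^2,\quad\gamma_j(y)=\chi(\|y-y_{j-1}\|).$$
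For a large absolute constant $A$ and a small one $\mu$, define $\Phi=\Phi_0+\Phi_1$ by
$$P=\Big(1+\nu^2+\big\|y-\textstyle\sum_j\chi(r_j)v_j\big\|^2\Big)^{1/2},$$
$$\Phi_0=P-A\sum_j\phi(r_j)-\sum_{j<N}\chi(r_{j+1})\psi(r_j)+\mu\sum_j\bar r_j,\qquad\Phi_1=-8\mu\sum_j\gamma_j(y)\psi(r_j).$$
We call the $j$-th term of $\Phi_1$ *gate $j$*. At most one gate is nonzero at any point. By Lemma C.4, $\Phi$ is $C_\Phi$-smooth for an absolute constant $C_\Phi$, its initial gap is $O(N)$, and $\|\nabla\Phi\|<\mu/4$ forces $r_N<1/8$.

**The oracle.** Draw $U$ uniformly from $[0,1]$. With $\delta_j=\psi(r_j)-\psi(\bar r_j)$, put
$$\hat\psi_j=\psi(\bar r_j)+\operatorname{sign}(\delta_j)\mathbf 1\{U\le|\delta_j|\},$$
$$G_z=\nabla_z\Phi_0+\frac{\mathbf 1\{U\le\beta\}}{\beta}\nabla_z\Phi_1,\qquad G_y=\nabla_y\Phi_0-8\mu\sum_j\hat\psi_j\nabla\gamma_j(y).$$
The pair $(G_z,G_y)$ has mean $\nabla\Phi$ and variance $O(1/\beta)$. The entries of $G_z$ are $O(1/\beta)$, and $\|G_y\|\le2$.

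The oracle rounds this pair before returning it. Each entry of $G_z$ is rounded without bias to an adjacent multiple of $(ND)^{-1/2}$, which adds variance at most $1$ in total.

For $G_y$, let $b_0=\lceil\beta(d'+1)\rceil$ and draw a uniformly random orthonormal frame $e_1,\dots,e_{b_0}$. Draw signs $\omega_k$ with conditional means $\frac12\|G_y\|\operatorname{sign}\langle G_y,e_k\rangle$. Return
$$\frac2{\alpha b_0}\sum_k\omega_ke_k,$$
where $\alpha\ge(2(d'+1))^{-1/2}$ is the mean absolute value of one coordinate of $e_1$. This vector has mean $G_y$ and squared norm at most $8/\beta$.

The oracle is therefore unbiased with variance $O(1/\beta)$. Given its seed, its answer lies in a set that does not depend on $x$, the keys or the path. This set has at most $2^{b_1}$ elements, where $b_1=b_0+O(ND\log(ND/\beta))$.

The hypothesis on $M$ makes $K\beta\le\frac14\min\{1,R/\ell\}$. Taking $d_0$ polynomially large then ensures
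$$b+Kb_1\le(1+1/\ell)Rd',\qquad Kb_1\le d',\qquad QN^22^{-d'}\le0.01. \tag{4}$$

**Scaling.** Give every client the loss $f(x)=(\lambda^2L/C_\Phi)\Phi(x/\lambda)$, where $\lambda=8C_\Phi\epsilon/(\mu L)$, and take $x_1=0$. The loss is $L$-smooth. Its gap is $O(N\epsilon^2/L)$, and the scaled oracle has variance $O(\epsilon^2/\beta)$. Assumptions 4.1–4.2 thus hold for small $c_1$ and large $C_1$. Success means $\|\nabla\Phi\|\le\mu/8$, so we work with $\Phi$ from now on.

**Keys are found in order.** List the queries round by round, and client by client within each round. All downloads of a round precede its queries. Keep a counter $\kappa$, initially $0$.

While $\kappa<N$, call a query an *attempt* if $\|y-y_\kappa\|<1/4$. An attempt with $U\le\beta$ is a *discovery*, after which $\kappa$ increases by one.

Define a *censored run* by changing the oracle as follows, before rounding:

- replace $\chi(r_j)$, $\phi(r_j)$ and their derivatives by zero for $j>\kappa$;
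- delete the gates $j>\kappa+1$;
- unless the query is a discovery, replace $r_{\kappa+1}$ by $\bar r_{\kappa+1}$ in gate $\kappa+1$.

Censored answers lie in the same finite sets as true answers. Fix all seeds and protocol coins. In the censored run, the queries made while $\kappa<j$ depend only on $u_{<j}$ and $v_{<j}$. The answer to the $j$-th discovery depends additionally on $u_j$.

Call a query, or the output, *premature* if for some $j>\kappa$ either $|r_j-\bar r_j|>\beta$ or $\|y-y_j\|<1/4$. For $z_j\ne0$ we have $|r_j-\bar r_j|\le2|\langle z_j,u_j\rangle|/\|z_j\|$, and for $z_j=0$ the difference vanishes. By Hoeffding's inequality and (3), the censored run contains a premature point with probability at most
$$QN\big(2e^{-D\beta^2/8}+4^{-d'}\big)\le0.03 .$$

At a point that is not premature, $r_j\ge1/2$ and $|\delta_j|\le\beta$ for all $j>\kappa$, and the gates beyond $\kappa+1$ vanish. The true and censored answers then agree. Outside the event above, the two runs therefore coincide, and success requires $N$ discoveries. We analyze the censored run from here on.

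**Attempts require recent downloads.** Let $T_j$ be the round of the $j$-th discovery. We claim that, except with probability $0.01$, every attempt by a client $i$ in a round $t$ with $\kappa=j-1$ satisfies
$$q^{\#_i(T_{j'},t]}\le\frac{8\ell}{j-j'}\qquad\text{for all }1\le j'<j. \tag{5}$$

Fix $j'<j$. Condition on all seeds, coins and keys, and on $\mathcal F_{j'-1}$. This determines the run through the answer to discovery $j'$, if that discovery occurs.

Fix a later position in the list of queries, belonging to client $i$ and round $t$, and put $k=\#_i(T_{j'},t]$. Between the discovery and this query, the client receives $k$ downloads and at most $(k+1)K$ oracle answers. Its query therefore lies in a fixed set of at most $2^{kb+(k+1)Kb_1}$ points. By (3), the probability that one of these has its $y$-part within $1/4$ of $y_{j-1}$ is at most
$$2^{kb+(k+1)Kb_1}\big(\ell/(j-j')\big)^{d'}.$$

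Take a union bound over all $j',j$ and positions for which this quantity is below $2^{-d'}$. By (4), except with probability $0.01$, every attempt satisfies
$$j-j'\le2\ell\,2^{(kb+(k+1)Kb_1)/d'}\le4\ell\,2^{kR(1+1/\ell)}.$$
If $kR\le\ell$, this gives $j-j'\le8\ell q^{-k}$. If $kR>\ell$, then $j-j'\le2^\ell\le q^{-k}$. This proves (5).

**Extracting a plan.** Let $Z=\lceil C\ell^2\rceil$. For $1\le a\le N/(2Z)$, let *group $a$* consist of the attempts made while $(2a-1)Z\le\kappa<2aZ$.

Given the past, each attempt is a discovery with probability $\beta$. Since $KM\beta=C_1$, a group completes its $Z$ discoveries within $KM$ attempts with probability at most $C_1^Z/Z!\le2^{-Z}$. Except with probability $N2^{-Z}\le0.01$, every completed group thus involves at least $M$ participations.

Suppose that none of the exceptional events occurs and that there are $N$ discoveries. Put $t_a=T_{2aZ}$. By (5), each participation $(i,t)$ involved in group $a$ satisfies
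$$\sum_{1\le a'<a}q^{\#_i(t_{a'},t]}\le\sum_{1\le a'<a}\frac{8\ell}{(a-a')Z}\le\frac{16\ell^2}{Z}<1 .$$
Every term is below $1$, so $t>t_{a-1}$. Also $t\le t_a$. The rounds $t_a$ therefore form a plan of length $\lfloor N/(2Z)\rfloor$.

This contradicts $\mathsf{Sync}(\mathcal S)+1\le cH/\ell^2$ for small $c$. Hence the success probability is at most $0.05$. ∎

## B Proofs for Section 4.2

Put $p=n/m$ and $\delta=1-q$. Then $cR\le\delta\le R$.

### B.1 Proof of Theorem 4.6

Choose $\eta=c\epsilon/L$ and $N=\lceil\Delta/(L\eta^2)\rceil$. Let
$$M_0=1+\frac{\sigma^2}{K\zeta^2}=O(M),\qquad k_0=\lceil C\Lambda/R\rceil,\qquad k_1=\lceil M_0/m\rceil .$$
The constants in the bounds $O(\zeta)$ below do not depend on the constant in $\eta$. Expectations within an epoch are conditional on earlier epochs.

**The anchor.** After $k_0$ downloads, every copy is within $\eta$ of $\bar x$. Since $\|\bar x-x_1\|\le N\eta$, each averaged gradient has second moment at most $2^{O(\Lambda)}\zeta^2$. By Lemma C.1, truncating its expansion after $k_0$ terms causes mean squared error at most $\zeta^2$.

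Write $\xi_i=h_i-\nabla F_i(\bar x)$, and let $\bar\xi$ be the mean of the $\xi_i$. We obtain
$$\frac1m\sum_i\mathbb E\|\xi_i\|^2\le CM_0\zeta^2,\qquad\mathbb E\|\bar\xi\|\le2\zeta+\frac{\sigma}{\sqrt{mk_1K}}\le3\zeta. \tag{6}$$

By Chernoff's inequality and a union bound, all clients participate $2k_0+k_1$ times within $C(k_0+k_1+\log m)/p$ rounds with probability at least $1/2$. The phase therefore has expected length $O(M/n+\Lambda/(pR))$.

Let $s_0$ be a large constant. If $s\le s_0$, use anchor-only mode. The theorem then follows from (6) and Lemma C.2.

**Sprint parameters.** If $s>s_0$, then $M<m$. Set
$$J=\Big\lfloor\frac{s-s_0/2}{R}\Big\rfloor\ge1,\qquad W=\lceil q^{-J}\rceil,\qquad B=\Big\lceil\frac{W^2+M_0}{\delta^2}\Big\rceil,$$
$$\tau=2J+\Big\lceil\frac{2q^{J-1}(1+\ln W)}{p\delta}\Big\rceil .$$
Then $W=\Theta(2^s)$, and
$$m\,2^{-J}q^{J(J-1)/2}\ge2W^2B. \tag{7}$$
To check this, use $B\le CW^2M/\delta^2$, take binary logarithms and multiply by $2R$. It suffices that
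$$(RJ)^2+(2+8R)RJ+4R\log_2(1/\delta)+CR\le s^2 .$$
The left side is at most $(RJ+C)^2$, so (7) holds for large $s_0$.

**Enough clients report.** Fix a stage. Going backward from its end, mark consecutive intervals $I_1,\dots,I_J$ of lengths $\lceil q^{J-j}/p\rceil$. Call a client *lucky* if it participates in each of these intervals that lies wholly within the sprint. The interval $I_1$ lies within the stage.

Suppose that the last $a$ stages contain exactly the first $j$ intervals, with $j<J$. Then
$$a\tau<|I_1|+\dots+|I_{j+1}|\le\frac\tau2+\frac{q^{J-j-1}}{p\delta},$$
which gives $q^j\le1/(a(1+\ln W))$. The counter $\rho_i$ starts the sprint at $1$ and gains $1$ between stages. At a lucky client's last participation in the stage, we therefore have
$$\rho_i\le\sum_{a=1}^W\Big(q^J+\frac1{a(1+\ln W)}\Big)\le3 .$$
So every lucky client reports.

A client participates in $I_j$ with probability at least $q^{J-j}/2$. By (7), the expected number of lucky clients is at least $2W^2B$.

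Two clients are both absent from a round with probability at most $(1-p)^2$. Their events of appearing in a given interval are thus nonpositively correlated. Different intervals are independent, so the same holds for their events of being lucky.

By Chebyshev's inequality, fewer than $W^2B$ clients are lucky with probability at most $2/(W^2B)$. An epoch uses at most $WB$ clients. It therefore completes all $W$ stages with probability at least $1-2/(WB)\ge1/2$.

The expected number of epochs is at most $2\lceil N/W\rceil=O(N/W)$. The expected number of rounds is
$$O\Big(\frac NW\Big(\frac\Lambda{pR}+W\tau\Big)\Big)=O\Big(\frac{H\Lambda}R\Big(1+\frac{2^{-s}}p\Big)\Big).$$

**Bounding the error.** Fix a stage and condition on its step being taken. Let $\operatorname{av}$ denote the average over its batch.

The sprint schedule is independent of the anchor phase, and the selection rule is invariant under relabeling clients. This has two consequences.

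(i) Given the anchor phase, the batch is a uniform $B$-subset of $[m]$.

(ii) Condition also on the earlier batches of the epoch, with their members' participation times and selected reports. These determine $x$, and the batch is uniform among the clients not yet picked.

Put $D_i=\nabla F_i(x)-\nabla F_i(\bar x)$, so that $\|D_i\|\le W\zeta$. Let $\bar D$ be the population mean of the $D_i$. Let $Y_i$ be the report of client $i$ minus its conditional mean $\nabla F_i(w_i)-h_i$. Then
$$g-\nabla f(x)=(\bar\xi-\operatorname{av}\xi_i)+(\operatorname{av}D_i-\bar D)+\operatorname{av}\big(\nabla F_i(w_i)-\nabla F_i(x)\big)+\operatorname{av}Y_i .$$

- By (i) and (6), the first term has second moment at most $CM_0\zeta^2/B\le C\zeta^2$.
- By (ii), $\operatorname{av}D_i$ differs from the mean over unpicked clients by at most $W\zeta/\sqrt B\le\zeta$ in expectation. That mean is within $2W\zeta\cdot WB/m\le\zeta$ of $\bar D$, by (7).
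- The third term has norm at most $3\zeta$.
- The $Y_i$ are conditionally independent and centered. By Lemma C.1, (i) and (6), the last term has second moment at most $C(W^2+M_0)\zeta^2/(\delta^2B)\le C\zeta^2$.

Each epoch thus contributes expected total error $O(W\zeta)$. Summing over epochs gives $O(N\zeta)$, and Lemma C.2 completes the proof. ∎

### B.2 Proof of Corollary 4.7

**Upper bounds.** The uniform row follows from Theorem 4.6, Lemma C.1 and Markov's inequality. For identical data, $G_0^2\le2L\Delta$. For the other rows, Theorem 4.3 shows that it suffices to find a plan of length $N=\lceil CH\rceil$.

For round robin, take a step after every $\lceil1/R\rceil+\lceil M/m\rceil$ passes over the clients. After the first $\lceil1/R\rceil$ passes of an interval, every lag is at most $\sum_{k\ge1}2^{-k}=1$.

For sticky sampling with sessions of length $\lambda$, take a step after every $\lceil2M/(n\lambda)\rceil$ sessions. In the second half of a session, every participant has lag at most $Nq^{\lambda/2}\le1$.

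**What a plan implies.** Now let $N=\lfloor cH/\ell^2\rfloor\ge2^{s+\bar R+3}$. The hard distribution in Theorem 4.4 does not depend on the schedule. Every protocol therefore succeeds on it with probability at most $1/10+\mathbb P(\mathsf{Sync}(\mathcal S)\ge N)$.

Suppose that a plan of length $N$ exists. Counting participations gives $T\ge NM/n$.

Put $\theta=4T/N$. Call an index $j$ *slow* if $t_j-t_{j-a}>\theta a$ for some $1\le a\le j$. Scanning downward from $N$ covers the slow indices by disjoint intervals $(j-a,j]$ of this kind. Their total length is at most $T/\theta=N/4$. Hence at least $N/4$ indices $j>N/2$ are not slow.

Take a participation $(i,t)$ of lag at most $1$ in such an interval $j$. Let $J=\lceil(1+s)/R\rceil$. For $1\le k\le J$, put $a=\lfloor q^{-k}\rfloor+1\le2q^{-k}\le N/2$. The last $a$ terms of the lag give $a\,q^{\#_i(t_{j-a},t]}\le1$, so $\#_i(t_{j-a},t]\ge k+1$.

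Let $A_k$ be the number of rounds from the client's $k$-th previous participation to round $t$. We have shown that at least $NM/4$ participations satisfy
$$A_k<2\theta q^{-k}\qquad(1\le k\le J). \tag{8}$$

Take $k=\lceil1/R\rceil$. Every schedule has $A_k\ge k$, which gives $T\ge cN/R$. Round robin has $A_k=km/n$, which gives $T\ge cNm/(nR)$. This proves the first and third rows.

**Uniform sampling.** Extend the schedule to the infinite past. The backward gaps $g_1,\dots,g_J$ of a participation are independent, and each takes any given value with probability at most $p$. By summation by parts, (8) implies
$$\sum_kq^kg_k=\delta\sum_{k<J}q^kA_k+q^JA_J\le2\theta(\delta J+1)\le4\theta RJ .$$
The number of positive integer vectors satisfying this is at most the volume of the corresponding simplex, which is $(4\theta RJ)^Jq^{-J(J+1)/2}/J!$. So (8) has probability at most $\lambda^Jq^{-J(J+1)/2}$, where now $\lambda=4e\theta pR$.

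There are $Tn=N\theta pm/4\le N\lambda Jm/4$ participations. The expected number satisfying (8) is thus at most
$$\tfrac14NmJ\big(\lambda q^{-J/2}\big)^{J+1}.$$

If $T\le cN2^{-s}/(pR)$, then $\lambda q^{-J/2}\le2^{-s/2}/4$. Since $2^{-s(J+1)/2}\le2^{-s^2/(2R)}\le M/m$ and $J4^{-(J+1)}\le1/16$, the expectation is at most $NM/64$. Markov's inequality gives $\mathbb P(\mathsf{Sync}(\mathcal S)\ge N)\le1/16$, which proves the uniform row. ∎

## C Supporting Lemmas

**Lemma C.1.** In (1), $\|e_j\|\le2q^j\max\{\|g\|,\zeta\}$. Moreover,
$$\mathbb E\,\mathcal U_h(g)=g,\qquad\|\mathcal U_h(g)\|\le\frac{4\max\{\|g\|,\zeta\}}{1-q^h}.$$
For $d\ge C(H+\Lambda)$ and a suitable $\mathcal C$, both algorithms can be run at rate $R$, with their output unchanged except with probability $1/100$.

*Proof.* Induction gives $\|e_j\|\le aq^j$, and $a\le2\max\{\|g\|,\zeta\}$. Hence $\sum_jc_j=g$, which proves unbiasedness. The numerator of $\mathcal U_h(g)$ equals $e_{hI}-e_{hI+h}$, so its norm is at most $2aq^{hI}$.

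Rogers (1963) proved that, for $d\ge9$ and $0<q<1$, the unit ball can be covered by $Cd^{5/2}q^{-d}$ balls of radius $q$. Let $\mathcal C$ return a nearest center. Its index takes $Rd+O(\log d)$ bits.

The downlink header holds the step count, from which the client computes $\rho_i$, and $O(1)$ phase flags. The uplink header holds $\log_2(a/\zeta)$, capped at $d$. The expected sum of $\|g\|^2/\zeta^2$ over the encoded vectors that the server uses is $2^{O(\Lambda)}$. The cap therefore matters with probability at most $2^{O(\Lambda)-2d}\le1/100$. ∎

**Lemma C.2.** Let $x_{j+1}=x_j-\eta g_j/\|g_j\|$ and $N\ge\Delta/(L\eta^2)$. Suppose
$$\sum_{j=1}^N\mathbb E\|g_j-\nabla f(x_j)\|\le\frac14\sum_{j=1}^N\mathbb E\|\nabla f(x_j)\|+aN\zeta .$$
Then $\mathbb E\|\nabla f(\hat x)\|\le(4a+3)\zeta$.

*Proof.* We have $\langle\nabla f(x_j),g_j/\|g_j\|\rangle\ge\|\nabla f(x_j)\|-2\|g_j-\nabla f(x_j)\|$. Smoothness gives
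$$\eta\|\nabla f(x_j)\|\le f(x_j)-f(x_{j+1})+2\eta\|g_j-\nabla f(x_j)\|+\eta\zeta/2 .$$
Sum over $j$, take expectations and divide by $\eta N$. ∎

**Lemma C.3.** Fix a set $\mathcal E$ of participations, a threshold $\rho$ and a quota $B$. The greedy rule takes a step at the end of a round once it has seen, since its previous step, $B$ members of $\mathcal E$ with lag at most $\rho$.

Suppose that each interval of $0=t_0<\dots<t_N$ contains $B$ members of $\mathcal E$ whose lag with respect to these rounds is at most $\rho$. Then the $j$-th greedy step occurs by round $t_j$, for every $j\le N$.

*Proof.* Use induction on $j$. Consider a round in $(t_{j-1},t_j]$ before which the greedy rule has taken exactly $j-1$ steps. Each of them occurred no later than its counterpart in the given sequence. Every greedy lag in this round is thus at most the corresponding lag for that sequence. The quota is therefore met by round $t_j$. ∎

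**Lemma C.4.** For suitable absolute constants $A$ and $\mu$, the function $\Phi$ of Appendix A.2 is $O(1)$-smooth and satisfies $\Phi(0)-\inf\Phi=O(N)$. If $\|\nabla\Phi(x)\|<\mu/4$, then $r_N<1/8$.

*Proof.* **Gap and smoothness.** We have $\Phi(0)\le1+\mu N$ and $\Phi\ge-(A+1)N-8\mu$.

The Hessian of $\Phi_0-P$ is block tridiagonal with bounded blocks. The Hessian of $\Phi_1$ is bounded because the gates do not overlap.

Write $P=\sqrt{1+\|\Gamma\|^2}$ with $\Gamma=(\nu,\ y-\sum_j\chi(r_j)v_j)$. As functions of $z_j$, both $\chi(r_j)$ and $\chi'(r_j)^2$ have gradient $O(|\chi'(r_j)|)$ and bounded Hessian. Along any unit direction, the Cauchy–Schwarz inequality therefore gives $\|\Gamma'\|\le C(1+\sqrt\nu)$, and we also have $\|\Gamma''\|\le C$. Since $P\ge\max\{1,\nu\}$,
$$|P''|\le\|\Gamma'\|^2/P+\|\Gamma''\|\le C .$$

**Stationary points.** View $\Phi-\mu\sum_j\bar r_j$ as a function of $(r_1,\dots,r_N,y)$, and let $a_j$ be its derivative in $r_j$.

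The derivative $\partial P/\partial r_j$ is bounded and vanishes outside $[1/8,1/4]$. Choose $A\ge1+\sup|\partial P/\partial r_j|$. Then $P-A\phi(r_j)$ contributes a nonnegative amount to $a_j$, and at least $1$ when $r_j\in[1/8,1/4]$. All other contributions to $a_j$ are nonnegative. Choose $\mu\le1/8$ with $\mu/4+8\mu\sup|\chi'|\le1/10$.

Suppose $\|\nabla\Phi(x)\|<\mu/4$. For $r_j>0$, the derivative of $\Phi$ along $e=(z_j-u_j)/r_j$ is
$$a_j+\mu\langle z_j,e\rangle/\bar r_j .$$
This is always at least $a_j-\mu$. If $r_j\ge2$, it is at least $\mu(r_j-1)/(r_j+2)\ge\mu/4$. If $r_j=0$, then $a_j=0$. Hence $r_j<2$ and $a_j<2\mu$ for every $j$.

It follows that no $r_j$ lies in $[1/8,1/4]$. So $\nu=0$, and each $\chi(r_j)$ is $0$ or $1$. If $\chi(r_j)=0$ and $\chi(r_{j+1})=1$, the term $-\chi(r_{j+1})\psi(r_j)$ gives $a_j\ge1/4\ge2\mu$, which is impossible. The indices with $\chi(r_j)=1$ therefore form a prefix $\{1,\dots,k\}$, possibly empty.

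Now $\sum_j\chi(r_j)v_j=y_k$, and the gradient in $y$ gives
$$\frac{\|y-y_k\|}{\sqrt{1+\|y-y_k\|^2}}\le\frac\mu4+8\mu\sup|\chi'|\le\frac1{10}.$$
Thus $\|y-y_k\|<1/8$. If $k<N$, then $\gamma_{k+1}(y)=1$, and gate $k+1$ gives $a_{k+1}\ge2\mu$, a contradiction. Hence $k=N$ and $r_N<1/8$. ∎
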